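# The limits of differential misclassification for identifying post-infection vaccine efficacy without monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Trangucci, Chen and Zelner showed that, under homogeneity and rank conditions, a multi-site trial with a baseline covariate identifies vaccine efficacy against a post-infection outcome without monotonicity. Their result requires constant misclassification rates. We determine how far that requirement can be weakened. We keep their causal model, with conditionally independent errors and with sensitivities and specificities above one half. The sensitivity of the infection test, its specificity, and the outcome error rates may each be an unknown function of a chosen set of variables.

For every choice and every number of arms we prove one of two statements. Either efficacy is identified for almost every causal parameter, whatever the true error rates, given enough sites and covariate levels. Or it is unidentified for almost every causal parameter, however large the design, when the true rates are constant but are not assumed to be.

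For example, with two arms and the other rates constant, test sensitivity may depend on any three of arm, principal stratum, site, covariate and outcome, or on all of them except the covariate. No larger set is allowed. When the test model is too flexible, arbitrarily small departures from constant rates can, on an open set of causal parameters, move efficacy across any given compact interval below one.

*Keywords:* causal inference, generic identifiability, measurement error, multi-site trials, principal stratification

## 1 Introduction

A vaccine can prevent severe illness by preventing infection or by making infections milder. The second effect is commonly measured among participants who would be infected in every arm (Frangakis & Rubin 2002, Hudgens & Halloran 2006). Membership in this principal stratum is never observed, and randomization alone does not identify the effect.

Trangucci, Chen & Zelner (2022), henceforth TCZ, obtained point identification from two features of large trials: sites differ in their mix of strata, and strata differ in the distribution of a baseline covariate. Their theorem allows the vaccine to cause some infections, and allows both infection and illness to be misclassified. The four error rates are unknown, but they must be the same for all participants.

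TCZ point out that this can fail. A swab may detect a symptomatic infection more easily, vaccination may change shedding, and reporting may differ between sites. Their proof uses the uniqueness theorem of Kruskal (1977), with the test supplying one factor of a three-way array. That factorization is lost once the error rates depend on the outcome, the site or the covariate.

We classify all relaxations in which the rates depend arbitrarily on specified sets of variables. There are 512 such models for the infection test. Identification survives, in the sense of Theorem 2.4, in exactly 295 of them for two arms and in exactly 286 for three or more. For each remaining model we construct parameters that give the same data distribution and different efficacies. We also show that the violation TCZ mention first can be useful. If the test detects severe and mild infections at different rates, then in the surviving models the absolute risks of illness among the always-infected become identified. In TCZ's model these risks are only bounded.

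Identification of principal effects through covariates and multiple trials goes back to Ding et al. (2011) and Jiang et al. (2016). Recent work gives bounds, sensitivity analyses and alternative estimands (Chen et al. 2026, Codi et al. 2026). Differential error has mostly been treated by bounds or sensitivity analysis (Imai & Yamamoto 2010, Jiang & Ding 2020, Acerenza et al. 2021). In instrumental variable models, Yanagi (2019) and Kasahara & Shimotsu (2022) obtain point identification when error rates vary with particular observed variables. We know of no earlier classification for post-infection effects. We use generic identifiability in the sense of Allman et al. (2009). Our device of taking more sites than there are unknowns is in the spirit of Sontag (2002), and the result on absolute risks is related to the two-test design of Hui & Walter (1980).

## 2 Vaccine efficacy under differential misclassification

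### 2.1 Notation and assumptions

A participant has an arm $Z\in\{1,\dots,m\}$ with $m\ge2$, a site $R\in\{1,\dots,N_r\}$, and a baseline covariate $A\in\{1,\dots,N_a\}$. We work within one level of any further covariates.

The principal stratum $U=(S(1),\dots,S(m))\in\{0,1\}^m$ lists the potential infection states. There are $M=2^m$ strata, and $\mathbf 1=(1,\dots,1)$ is the always-infected stratum. The potential outcome $Y(j)$ is binary and is coded as $0$ when $S(j)=0$. The realized states are $S=S(Z)$ and $Y=Y(Z)$. We observe $Z,R,A$, a test result $\tilde S$ and a reported outcome $\tilde Y$.

**Assumption 2.1 (Causal model of TCZ).** There is no interference. At each site every arm has positive probability, and $Z$ is independent of $(U,A,Y(1),\dots,Y(m))$. Moreover $A\perp R\mid U$ and $(Y(1),\dots,Y(m))\perp R\mid U,A$.

The *causal parameter* is $\phi=(\theta,a,b)$, where
$$
\theta_{ru}=P(U=u\mid R=r),\quad a_{uk}=P(A=k\mid U=u),\quad b_{juk}=P(Y(j)=1,A=k\mid U=u).
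$$
It ranges over the polytope $\Phi$ on which $\theta_{r\cdot}$ and $a_{u\cdot}$ are probability vectors and $0\le b_{juk}\le u_ja_{uk}$. "Almost every" refers to Lebesgue measure on $\Phi$. For distinct arms $j,l$ with $u_j=u_l=1$, the estimand is
$$
\mathrm{VE}^u_{I,jl}=1-\frac{\sum_k b_{juk}}{\sum_k b_{luk}}.
$$

A *pattern* is a triple of sets
$$
D_{\rm sn}\subseteq\{Z,U,R,A,Y\},\qquad D_{\rm sp}\subseteq\{Z,U,R,A\},\qquad D_Y\subseteq\{Z,U,R,A,S\}.
$$
We write sets as strings, so $UR$ means $\{U,R\}$.

**Assumption 2.2 (Errors with a given pattern).** Given $(Z,U,R,A,Y)$, the variables $\tilde S$ and $\tilde Y$ are independent. Under the same conditioning:

- the sensitivity of $\tilde S$ depends only on the variables in $D_{\rm sn}$;
- the specificity of $\tilde S$ depends only on those in $D_{\rm sp}$;
- the sensitivity and specificity of $\tilde Y$ depend only on those in $D_Y$.

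These functions take values in $(1/2,1]$ and are otherwise unknown.

A choice of these functions is an *error mechanism*. The likelihood of TCZ has all three sets empty.

**Definition 2.3 (Identification).** Fix a pattern and a true pair consisting of a causal parameter and an error mechanism. A quantity is identified if it takes the same value at every pair with that pattern that gives the same law of $(\tilde S,\tilde Y,A)$ given $(Z,R)$.

### 2.2 Identifiability of the expanded models

**Theorem 2.4.** *Suppose Assumptions 2.1 and 2.2 hold. Consider the following conditions.*

1. *$D_Y\subseteq\{R\}$.*
2. *$D_{\rm sp}$ contains neither $UR$ nor $ZRA$.*
3. *$A\notin D_{\rm sn}$, or $D_{\rm sn}$ has at most three elements.*
4. *If $m=2$, then $(D_{\rm sn},D_{\rm sp})$ is neither $(URA,RA)$ nor $(RAY,RA)$. If $m\ge3$, then $D_{\rm sn}\ne URA$.*

*(a) Suppose all four conditions hold and $N_r,N_a\ge 3^m+m2^m$. For each true error mechanism and almost every $\phi$, all the $\mathrm{VE}^u_{I,jl}$ are identified. If $D_{\rm sn}$ is neither $UAY$ nor $URA$, then $\theta$ and $a$ are identified too.*

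*(b) Suppose some condition fails. Let $N_r\ge1$ and $N_a\ge2$ be arbitrary, and let the four true rates be constants in $(1/2,1)$. For almost every $\phi$, none of the $\mathrm{VE}^{\mathbf 1}_{I,jl}$ is identified.*

*(c) In the setting of (b), suppose one of conditions 2–4 fails. Fix $j\ne l$, $\varepsilon>0$ and a compact interval $J\subset(-\infty,1)$. For all $\phi$ in a nonempty open subset of $\Phi$, every value in $J$ is the $\mathrm{VE}^{\mathbf 1}_{I,jl}$ of an observationally equivalent pair whose error rates are within $\varepsilon$ of the true constants.*

For $D_Y\subseteq\{R\}$, the table gives the numbers of arms for which the conditions hold.

| $D_{\rm sn}$ | $D_{\rm sp}\subseteq ZUA$ or $D_{\rm sp}\subseteq ZR$ | $D_{\rm sp}=RA$ | other $D_{\rm sp}$ |
|---|---|---|---|
| $RAY$ | all $m$ | $m\ge3$ | none |
| $URA$ | $m=2$ | none | none |
| any other set satisfying condition 3 | all $m$ | all $m$ | none |
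| any set violating condition 3 | none | none | none |

Condition 2 allows 11 sets and condition 3 allows 27. This gives the counts $27\cdot11-2=295$ and $26\cdot11=286$.

The positive cases are broad. For instance, sensitivity may vary freely with arm, stratum, site and severity while specificity varies freely with arm, stratum and covariate. A third arm rescues the pattern $(RAY,RA)$, because it adds equations without adding error rates. It destroys the patterns with $D_{\rm sn}=URA$, because it doubles the number of strata.

The proof is in the appendices. Its first step shows that the covariate and the reported outcome alone determine $\phi$ up to a scale factor and a triangular mixing of the strata. The infection test is needed only to rule out that mixing. Mixing changes the rate of positive tests by products of one stratum's site profile with another stratum's covariate profile. A pattern fails when its error rates can imitate such a change for the always-infected stratum.

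Some exception to the last sentence of (a) is needed. When $D_{\rm sn}=UAY$, post-infection efficacy can be identified although efficacy against infection is not (Remark D.1).

In the model of TCZ the sensitivity of $\tilde Y$ is unidentified, so risks are known only up to a common factor. Differential error can remove this ambiguity.

**Corollary 2.5.** *In the setting of Theorem 2.4(a), suppose that the true test sensitivity in stratum $\mathbf 1$ differs between $Y=0$ and $Y=1$ at every arm, site and covariate level. Then, for almost every $\phi$, the sensitivity of $\tilde Y$ is identified. So are the risks $P(Y(j)=1\mid U=u,A=k)$ in every stratum infected in at least two arms.*

Among the infected, such a test acts as a second, conditionally independent measurement of $Y$.

## 3 Design and analysis of vaccine efficacy studies

### 3.1 Smaller designs

Theorem 2.4(a) uses one design bound for all patterns. For two natural patterns, explicit rank conditions suffice. Let $\Theta=(\theta_{ru})$, $\mathbf A=(a_{uk})$ and $B_j=(b_{juk})_{u,k}$. Write $\circ$ for the entrywise product and $e_u$ for a unit vector.

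**(R1)** $\Theta$ has rank $M$. If $v\ne w$ and both $\mu\circ\Theta e_v$ and $\mu\circ\Theta e_w$ lie in the column space of $\Theta$, then $\mu\in\mathbb R^{N_r}$ is a constant vector.

**(R2)** For each $j$, the $M$ rows of $\mathbf A$ and the $M/2$ rows of $B_j$ with $u_j=1$ are jointly linearly independent.

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold with $D_Y\subseteq\{R\}$, and that $(D_{\rm sn},D_{\rm sp})$ is $(ZUY,ZU)$ or $(ZRY,ZR)$. If $\phi$ satisfies (R1) and (R2), then $\theta$, $a$ and all the $\mathrm{VE}^u_{I,jl}$ are identified.*

By Lemma A.1, the rank conditions hold almost everywhere when $N_r\ge2M-1$ and $N_a\ge3M/2$. For two arms this means seven sites and six levels.

### 3.2 A two-arm example

We illustrate the construction behind Theorem 2.4(b) with values close to those simulated by TCZ. The test has sensitivity $0.80$ and specificity $0.99$.

| Infected under | Proportion | Placebo risk | Vaccine risk |
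|---|---|---|---|
| neither arm | 0.78 | – | – |
| placebo only | 0.10 | 0.15 | – |
| vaccine only | 0.02 | – | 0.20 |
| both arms | 0.10 | 0.30 | 0.12 |

For simplicity, let these values apply at every site and covariate level. Post-infection efficacy is $0.60$.

Now move a mass $0.015$ from the third stratum to the fourth, and give those participants a mild infection under placebo. Efficacy becomes $0.50$. The data distribution is unchanged if the sensitivity for mild infections in the placebo arm is lowered by $0.79\times0.015/0.17$, to about $0.73$.

Under the pattern $D_{\rm sn}=ZRAY$, almost the same adjustment works at every nearby parameter, including those that satisfy the rank conditions of TCZ. The much larger shifts in Theorem 2.4(c) occur when the always-infected have a low risk relative to another stratum.

## 4 Discussion

Theorem 2.4 separates the differential errors that an analyst can always afford to model, given a rich enough design, from those that call for outside information. In the setting of part (c), a confidence set with coverage $1-\alpha$ throughout the model must contain each point of $J$ with probability at least $1-\alpha$, at every sample size.

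The two measurements behave very differently. The infection test may be highly differential, whereas the pair of outcome error rates may depend on the site alone. This suggests giving priority to standardized outcome assessment.

### 4.1 Limitations and extensions

Part (a) excludes a null set that depends on the error mechanism. It requires larger designs than TCZ's theorem, and we do not claim that its design bound is minimal. It also gives no guarantee of precision.

Parts (b) and (c) concern constant true rates, which every pattern includes. They rule out a guarantee that covers all mechanisms of the pattern, although particular differential mechanisms may still be identified.

We have not classified models with dependent errors, or with separate dependence sets for the sensitivity and specificity of the outcome.

## Appendix A. Notation and a triangular reduction

Write $v\le u$ for the coordinatewise order, and let $|u|=\sum_ju_j$. A *cell* is a pair $(r,k)$ of a site and a level. Within a cell we drop these indices, so that $\theta$ is a row vector and $a,b_j$ are column vectors indexed by strata. Put
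$$
\pi_{ju}=P(\tilde S=1\mid Z=j,U=u,R=r,A=k,Y=0).
$$
Define $q_{ju}$ in the same way with $Y=1$ when $u_j=1$, and set $q_{ju}=\pi_{ju}$ otherwise. Thus $\pi_{ju}$ is a sensitivity when $u_j=1$ and a false-positive rate when $u_j=0$. In particular,
$$
\pi_{ju}>\tfrac12>\pi_{jv}\qquad\text{whenever }u_j=1,\ v_j=0. \tag{1}
$$
Let
$$
F_j=\theta\{\pi_j\circ(a-b_j)+q_j\circ b_j\},\qquad G_j=\theta(q_j\circ b_j).
$$

When $D_Y\subseteq\{R\}$, write $P(\tilde Y=1\mid Y=y,R=r)=\gamma_r+\rho_ry$, where $\rho_r>0$. The observed law is then equivalent to the four numbers
$$
\theta a,\qquad \gamma_r\theta a+\rho_r\theta b_j,\qquad F_j,\qquad \gamma_rF_j+\rho_rG_j \tag{2}
$$
in each arm and cell. These are the probabilities of $A=k$ alone, with $\tilde Y=1$, with $\tilde S=1$, and with both.

**Lemma A.1.** *If $N_r\ge2M-1$ and $N_a\ge3M/2$, then (R1) and (R2) hold for almost every $\phi$.*

*Proof.* The rank statements each require a determinant to be nonzero. That determinant is a nonzero polynomial on the affine hull of $\Phi$, as one sees by taking distinct unit vectors as rows.

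For the rest of (R1), consider the $2M-1$ distinct monomials $X_vX_u$ and $X_wX_u$, as $u$ varies. They are linearly independent functions on the simplex. Hence their vectors of values at almost any $2M-1$ points are independent.

If $\mu\circ\Theta e_v=\Theta x$ and $\mu\circ\Theta e_w=\Theta y$, it follows that $X_w\sum_ux_uX_u=X_v\sum_uy_uX_u$ as polynomials. So $x$ is a multiple of $e_v$, and $\mu$ is constant. ∎

Primes will denote a competing pair with the same observed law.

**Lemma A.2 (Triangular reduction).** *Suppose $D_Y\subseteq\{R\}$ and $\phi$ satisfies (R1) and (R2). Then $\gamma'=\gamma$, and there are $\kappa>0$ and an invertible matrix $C$ such that*
$$
\rho=\kappa\rho',\qquad\Theta'=\Theta C^{-1},\qquad\mathbf A'=C\mathbf A,\qquad B_j'=\kappa CB_j.
$$
*The rows $c^u$ of $C$ sum to one, and $C_{uv}=0$ unless $v\le u$. In every arm and cell,*
$$
\sum_u\theta'_u\pi'_{ju}\,c^u(a-\kappa b_j)=\theta h_j, \tag{3}
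$$
$$
\sum_u\theta'_uq'_{ju}\,c^ub_j=\theta(q_j\circ b_j), \tag{4}
$$
*where $h_j=\pi_j\circ(a-\kappa b_j)+(1-\kappa)(q_j-\pi_j)\circ b_j$.*

*Proof.* The matrix $\Theta\mathbf A=\Theta'\mathbf A'$ has rank $M$, which gives $C$. The rows of $C$ sum to one because those of $\mathbf A$ and $\mathbf A'$ do. The second quantity in (2) gives
$$
\operatorname{diag}(\gamma-\gamma')\Theta\mathbf A+\operatorname{diag}(\rho)\Theta B_j=\operatorname{diag}(\rho')\Theta'B_j'.
$$
By (R2), the column space of the left side is spanned by the vectors $(\gamma-\gamma')\circ\Theta e_v$ for all $v$, together with the $M/2$ independent vectors $\rho\circ\Theta e_u$ with $u_j=1$. The right side has rank at most $M/2$. So the vector $\mu=(\gamma-\gamma')/\rho$ satisfies
$$
\mu\circ\Theta e_v\in\operatorname{span}\{\Theta e_u:u_j=1\}\qquad\text{for all }v.
$$
By (R1) it is constant, and taking $v_j=0$ shows that it is zero.

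Next, $(\rho/\rho')\circ\Theta e_u$ lies in the column space of $\Theta$ for the $M/2\ge2$ strata with $u_j=1$. So $\rho/\rho'$ is a constant $\kappa$, and $B_j'=\kappa CB_j$.

Row $u$ of $B'_j$ vanishes when $u_j=0$. By (R2), $C_{uv}=0$ whenever $u_j=0$ and $v_j=1$. This is the stated triangularity.

Finally, (2) gives $F_j'=F_j$ and $G_j'=\kappa G_j$. The latter is (4), and $F'_j-G'_j=F_j-\kappa G_j$ is (3). ∎

The diagonal of $C$ is nonzero, and $C^{-1}$ is triangular in the same sense. To prove $c^u=e_u$ it therefore suffices to show that $C_{uv}=0$ whenever $u_j=1$ and $v_j=0$ for some $j$. Once $c^u=e_u$, we have $b'_{juk}=\kappa b_{juk}$, so all efficacies in stratum $u$ agree.

## Appendix B. Algebraic lemmas

All fields below are subfields of $\mathbb R$. Both lemmas are elementary.

**Lemma B.1.** *Let $x_1,\dots,x_n$ be algebraically independent over $\mathbb K$, and let $\mathbb K'$ be obtained by adjoining $d$ real numbers to $\mathbb K$. After deleting at most $d$ of the $x_i$, the rest are algebraically independent over $\mathbb K'$.*

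*Proof.* The field $\mathbb K'(x_1,\dots,x_n)$ has transcendence degree at least $n$ over $\mathbb K$, hence at least $n-d$ over $\mathbb K'$. Choose a transcendence basis among the $x_i$. ∎

Call a real vector *generic over* $\mathbb K$ if no nonzero homogeneous polynomial with coefficients in $\mathbb K$ vanishes at it. A vector with algebraically independent coordinates is generic. So is a probability vector whose coordinates, with one omitted, are algebraically independent.

**Lemma B.2.** *Let $W(X)$ be a matrix with $t$ columns and $H(X)$ a vector, both with entries that are linear forms over $\mathbb K$. Suppose the $t\times t$ minors of $W$ have greatest common divisor $1$. If $x$ is generic over $\mathbb K$ and $W(x)\lambda=H(x)$ for some $\lambda\in\mathbb R^t$, then $\lambda\in\mathbb K^t$ and $W(X)\lambda=H(X)$ identically.*

For $t=1$, the hypothesis holds as soon as $W$ has two linearly independent entries.

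*Proof.* The minors of order $t+1$ of $[W,H]$ vanish at $x$, hence identically. So $W\Lambda=H$ for a unique vector $\Lambda$ of rational functions over $\mathbb K$.

By Cramer's rule, the product of $\Lambda_i$ with any $t\times t$ minor of $W$ is a homogeneous polynomial of degree $t$, or zero. The reduced denominator of $\Lambda_i$ therefore divides every such minor, so $\Lambda_i$ is a polynomial. Comparing degrees shows that it is constant. Since $W(x)$ has rank $t$, we have $\lambda=\Lambda$. ∎

## Appendix C. Identification results

### C.1 Choosing sites and levels

Assume the hypotheses of Theorem 2.4(a). Let $\mathbb K_0$ be the countable field generated by the true error rates. Attach to each site $r$ the coordinates $\theta_{ru}$ with $u\ne\mathbf 0$. Attach to each level $k<N_a$ all the $a_{uk}$, and the $b_{juk}$ with $u_j=1$.

For almost every $\phi$, these coordinates are jointly algebraically independent over $\mathbb K_0$, and (R1) and (R2) hold. Fix such an interior $\phi$ and any competing pair.

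The field $\mathbb F=\mathbb K_0(C,\kappa)$ is obtained by adjoining $3^m-M+1$ numbers. By Lemma B.1 we may discard at most that many sites and levels so that the coordinates of the rest are jointly independent over $\mathbb F$. More than $mM$ sites and more than $mM$ levels remain. Sections C.1–C.3 use only these. Applying Lemma B.1 again gives the following rule.

> **Selection rule.** Given any levels and at most $mM$ real numbers, some site is generic over the field that they generate with $\mathbb F$. The same holds with sites and levels exchanged.

The maps $\theta\mapsto\theta'$ and $(a,b)\mapsto(a',b')$ are invertible and linear over $\mathbb F$. We may thus use primed coordinates as variables, and their values are generic as well. Define
$$
L_j^0=\sum_{v:v_j=0}\theta'_va'_v,\qquad L^1_j=\sum_{u:u_j=1}\theta'_u(a'_u-b'_{ju}). \tag{5}
$$
In (3), a false-positive rate shared by all strata has coefficient $L^0_j$, and a shared sensitivity has coefficient $L^1_j$.

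For Corollary 2.5 we also keep track of the statement
$$
(1-\kappa)(q_{j\mathbf 1}-\pi_{j\mathbf 1})=0\quad\text{in some arm and cell.} \tag{6}
$$

### C.2 Two sufficient conditions

**Lemma C.1.** *Suppose $D_{\rm sn}$ omits one of $Z,U,Y$. Suppose that, in some cell, the site is generic over a field containing $\mathbb F$, the coordinates of the level, and all the $\pi'_{ju}$ of that cell. Then $c^u=e_u$ for $|u|\ge2$, and (6) holds. If $D_{\rm sn}$ omits $U$ or $Y$, then $C=I$.*

*Proof.* In this cell, (3) is an identity in $\theta$. Substitute $\theta=c^u$, that is, $\theta'=e_u$. For $u_j=1$, the number $\lambda=\pi'_{ju}$ satisfies
$$
\lambda\,c^u(a-\kappa b_j)=c^uh_j. \tag{7}
$$
The same $\lambda$ satisfies a second equation whose right side is a linear form in $(a,b)$ over $\mathbb F$:

- If $Z\notin D_{\rm sn}$ and $|u|\ge2$, use (7) in another arm $l$ with $u_l=1$. The coefficient of $\lambda$ is $c^u(a-\kappa b_l)$.
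- If $U\notin D_{\rm sn}$, use (7) in another stratum $w$ with $w_j=1$. The coefficient is $c^w(a-\kappa b_j)$.
- If $Y\notin D_{\rm sn}$, then $q'=\pi'$, so (4) is also an identity in $\theta$. The same substitution gives the coefficient $c^ub_j$.

In each case the new coefficient and $c^u(a-\kappa b_j)$ are linearly independent forms. The level is generic over $\mathbb F$, so Lemma B.2 makes (7) an identity in $(a,b)$.

The coefficient of $a_v$ gives $\lambda C_{uv}=C_{uv}\pi_{jv}$. Taking $v=u$ shows that $\lambda=\pi_{ju}$. Then (1) forces $C_{uv}=0$ for $v_j=0$. This holds for every $j$ with $u_j=1$, so $c^u=e_u$. For $u=\mathbf 1$, the coefficient of $b_{j\mathbf 1}$ gives (6).

The last two alternatives also cover $|u|=1$, and $c^{\mathbf 0}=e_{\mathbf 0}$ by triangularity. ∎

**Lemma C.2.** *Suppose $U\notin D_{\rm sp}$. Suppose that, in some cell, the level is generic over a field containing $\mathbb F$, the coordinates of the site, and all the $\pi'_{ju}$ of that cell. Then $C=I$, and (6) holds.*

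*Proof.* Now (3) is an identity in $(a,b)$. The coefficients of $a$ give
$$
(\theta'\circ\pi'_j)\,C=\theta\circ\pi_j. \tag{8}
$$
Let $\lambda$ be the common value of $\pi'_{jv}$ over the strata with $v_j=0$. For each such $v$,
$$
\lambda\,\theta C^{-1}e_v=(\theta\circ\pi_j)C^{-1}e_v.
$$
The forms $\theta C^{-1}e_v$ are independent, and there are at least two of them. The site is generic over $\mathbb F$, so by Lemma B.2 these equations are identities in $\theta$.

The coefficient of $\theta_v$ gives $\lambda=\pi_{jv}$. The coefficient of $\theta_u$, together with (1), gives $(C^{-1})_{uv}=0$ when $u_j=1$. Since $j$ is arbitrary, $C$ is diagonal, and hence $C=I$.

Now (8) gives $\pi'_j=\pi_j$ in this cell, and the coefficient of $b_{j\mathbf 1}$ in (3) gives (6). ∎

### C.3 Proof of Theorem 2.4(a) and Corollary 2.5

Enlarging the pattern only adds competitors. Any $D_{\rm sn}$ that satisfies condition 3 and differs from $UAY$, $RAY$ and $URA$ can be enlarged to one of $ZUA$, $ZAY$, $ZRA$ and $ZURY$. Any $D_{\rm sp}$ that satisfies condition 2 and differs from $RA$ can be enlarged to $ZUA$ or $ZR$. These enlargements preserve condition 4 and leave five cases.

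**Case 1: $D_{\rm sn}\in\{ZUA,UAY,ZAY,ZRA\}$.** For the first three sets, the competing sensitivities do not depend on the site. For $ZRA$, equation (4) and the equality $\theta'Cb_j=\theta b_j>0$ show that they equal the true ones, so they lie in $\mathbb F$. In either event, adjoining at most $mM/2$ numbers covers the sensitivities $\pi'_{ju}$ of one level at all sites.

- If $D_{\rm sp}=ZUA$, fix a level. Adjoin its sensitivities and its $mM/2$ false-positive rates, and select a generic site.
- If $D_{\rm sp}=RA$, fix a level, adjoin its sensitivities, and select a generic site. One false-positive rate remains. In arms 1 and 2 its coefficients in (3) are $L_1^0$ and $L_2^0$. These are independent forms in $\theta'$, because their supports differ. By Lemma B.2 the rate belongs to the field.
- If $D_{\rm sp}=ZR$, fix two levels, adjoin their sensitivities, and select a generic site. In arm $j$ one false-positive rate remains, shared by the two levels. Its coefficients are the forms $L^0_j$ at these levels. They are independent, because the $a'_{vk}$ are algebraically independent. By Lemma B.2 the rate belongs to the field.

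Lemma C.1 applies in each subcase.

**Case 2: $(D_{\rm sn},D_{\rm sp})=(RAY,ZUA)$.** Fix a level, adjoin its competing false-positive rates, and select a generic site. One sensitivity remains in (3), with independent coefficients $L^1_1$ and $L^1_2$. By Lemma B.2 it belongs to the field, and Lemma C.1 applies.

**Case 3: $D_{\rm sn}\in\{ZURY,RAY,URA\}$ and $D_{\rm sp}\in\{ZR,RA\}$.** Fix a site. Adjoin those $\pi'_{ju}$ at that site that the pattern forbids to depend on the level, and select a generic level. We use Lemma B.2, in the variables $(a',b')$, to show that the remaining $\pi'_{ju}$ belong to the field.

- For $(ZURY,ZR)$, none remains.
- For $(ZURY,RA)$, one remains, with independent coefficients $L_1^0,L_2^0$.
- For $(RAY,ZR)$, one remains, with independent coefficients $L_1^1,L_2^1$.
- For $(RAY,RA)$, we have $m\ge3$, and two remain. Their coefficient matrix has rows $(L^0_j,L^1_j)$ for $j=1,2,3$. These six forms are independent. Indeed, only $L^1_j$ involves $b'_j$, and among the $L^0_i$ only $L^0_j$ involves the stratum that is uninfected in arm $j$ alone. The three minors of order two are therefore nonproportional irreducible polynomials.
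- For $(URA,ZR)$, we have $m=2$, and three remain. They are handled as follows.

Since $Y\notin D_{\rm sn}$, we have $q=\pi$ and $q'=\pi'$. For $u=11,10,01$, let $x_u$ be $\theta'_u$ times the competing sensitivity of stratum $u$. Equations (3) and (4) are equivalent to $Wx=H$, where
$$
W=\begin{pmatrix}a'_{11}&a'_{10}&0\\ b'_{1,11}&b'_{1,10}&0\\ a'_{11}&0&a'_{01}\\ b'_{2,11}&0&b'_{2,01}\end{pmatrix},\qquad
H=\begin{pmatrix}\theta(\pi_1\circ a)-\sum_{v_1=0}\theta'_v\pi'_{1v}a'_v\\ \kappa\,\theta(\pi_1\circ b_1)\\ \theta(\pi_2\circ a)-\sum_{v_2=0}\theta'_v\pi'_{2v}a'_v\\ \kappa\,\theta(\pi_2\circ b_2)\end{pmatrix}. \tag{9}
$$
Up to sign, two maximal minors of $W$ are
$$
a'_{01}(a'_{11}b'_{1,10}-a'_{10}b'_{1,11})\qquad\text{and}\qquad a'_{10}(a'_{11}b'_{2,01}-a'_{01}b'_{2,11}).
$$
They are coprime, so $x$ belongs to the field. As $\theta'_u\ne0$, so do the three sensitivities.

The pair $(URA,RA)$ is excluded by condition 4. Thus Lemma C.2 applies throughout Case 3.

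**Case 4: $(D_{\rm sn},D_{\rm sp})=(URA,ZUA)$ and $m=2$.** Fix a level, adjoin its competing false-positive rates, and select a generic site. The system (9) holds, so $\det[W,H]=0$. This determinant is a linear form in $\theta$ over the field, so it vanishes for every $\theta$.

Substitute $\theta=c$, where $c=c^{11}$. The sums over $v$ in $H$ disappear, and $H$ becomes a vector of linear forms in $(a,b)$ over $\mathbb F$. Since $W$ has rank three, the equation $Wx=H$ has a real solution. By Lemma B.2 it is an identity in $(a,b)$. Its first and third rows give
$$
c\circ\pi_1=x_{11}c+x_{10}c^{10},\qquad c\circ\pi_2=x_{11}c+x_{01}c^{01}.
$$
Coordinate $11$ shows that $x_{11}>1/2$. Coordinate $01$ of the first equation then gives $c_{01}=0$, and coordinate $10$ of the second gives $c_{10}=0$. Coordinate $10$ of the first gives $x_{10}=0$, after which coordinate $00$ gives $c_{00}=0$. Hence $c^{11}=e_{11}$.

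**Case 5: $(D_{\rm sn},D_{\rm sp})=(ZURY,ZUA)$.** Fix $j$, and put $\mathcal I=\{u:u_j=1\}$. Take $M/2+1$ levels and relabel them $0,\dots,M/2$. Let $d_k=(a'_{uk}-b'_{juk})_{u\in\mathcal I}$. The matrix $T=[d_1,\dots,d_{M/2}]$ is invertible by genericity. Set $g_0=1$ and $(g_k)_{k\ge1}=-T^{-1}d_0$, so that $\sum_kg_kd_k=0$.

Multiply (3) at level $k$ by $g_k$ and sum over $k$. The competing sensitivities do not depend on $k$, so they cancel. Writing $h_{jrk}$ for $h_j$ in cell $(r,k)$, we obtain
$$
\sum_{v\notin\mathcal I}\theta'_{rv}y_v=\theta_r\sum_kg_kh_{jrk},\qquad y_v=\sum_kg_k\pi'_{jvk}a'_{vk}.
$$
The $M/2$ numbers $y_v$ do not depend on $r$. Select a site that is generic over them and these levels. The equation is then an identity in $\theta_r$. Substituting $c^u$ for $u\in\mathcal I$ makes its left side zero, so
$$
c^uh_{jr0}=x\,d_0,\qquad\text{where } x=(c^uh_{jrk})_{k\ge1}\,T^{-1}.
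$$
The entries of $x$ lie in the field generated by $\mathbb F$ and levels $1,\dots,M/2$. Level $0$ is generic over that field, so the last equation is an identity in the coordinates of level $0$. The coefficients of $a$ give, in cell $(r,0)$,
$$
c^u\circ\pi_j=\sum_{w\in\mathcal I}x_wc^w.
$$
For $u=\mathbf 1$, the coefficient of $b_{j\mathbf 1}$ then gives (6).

The space $V=\operatorname{span}\{c^w:w\in\mathcal I\}$ is thus stable under entrywise multiplication by $\pi_j$, and hence by any polynomial in $\pi_j$. By (1), one such polynomial is the indicator of the complement of $\mathcal I$. So the vector obtained from $c^u$ by zeroing its coordinates in $\mathcal I$ lies in $V$.

A vector of $V$ that vanishes on $\mathcal I$ is zero, because the $\mathcal I\times\mathcal I$ block of $C$ is invertible. Therefore $C_{uv}=0$ for $u\in\mathcal I$ and $v\notin\mathcal I$. Since $j$ is arbitrary, $C=I$.

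**Conclusion.** In every case $c^u=e_u$ for $|u|\ge2$. We also obtained $C=I$ whenever $D_{\rm sn}$ is neither $UAY$ nor $URA$. This proves Theorem 2.4(a).

Under the hypothesis of Corollary 2.5 we have $Y\in D_{\rm sn}$, so Case 4 does not occur and (6) holds. It forces $\kappa=1$. Lemma A.2 then gives the corollary. ∎

### C.4 Proof of Proposition 3.1

No rate depends on the level. So (3) and (R2) give (8) at every site.

For $(ZUY,ZU)$, the test rates do not depend on the site either. Since $\Theta$ has rank $M$, we get $\pi'_{ju}C_{uv}=C_{uv}\pi_{jv}$. Sensitivities exceed $1/2$ and false-positive rates are below $1/2$, so $C=I$.

For $(ZRY,ZR)$, fix $j$ and let $E=\operatorname{diag}(u_j)_u$. Let $\sigma_r$ and $\tau_r$ be the values of $\pi_{ju}$ at site $r$ for $u_j=1$ and $u_j=0$. For $v_j=0$, coordinate $v$ of (8) reads
$$
\mu\circ\Theta e_v=\Theta C^{-1}ECe_v,\qquad \mu_r=\frac{\tau_r-\tau'_r}{\sigma'_r-\tau'_r}.
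$$
By (R1), $\mu$ is constant and $ECe_v=\mu Ce_v$. Coordinate $v$ gives $\mu=0$. So $C_{uv}=0$ for $u_j=1$, and again $C=I$. ∎

## Appendix D. Nonidentification results

Throughout, the true rates are constant. Let $\sigma$ be the test sensitivity and $\tau$ its false-positive rate. Fix $j\ne l$ and write $\mathrm{VE}=\mathrm{VE}^{\mathbf 1}_{I,jl}$. A competitor for one pattern is also a competitor for every larger pattern.

### D.1 Proof of Theorem 2.4(b) when condition 1 fails

Let $\phi$ be interior, and put $\beta_{iuk}=b_{iuk}/a_{uk}$. Keep $\theta$, $a$ and the test rates fixed. The law is then determined by the reported risks. These are $\gamma+\rho\beta_{iuk}$ among the infected and $\gamma$ among the uninfected. For small $s\neq0$, each of the following changes is admissible and preserves them.

- If $Z\in D_Y$, multiply $\beta$ by $1+s$ and divide $\rho$ by $1+s$ in arm $j$, keeping $\gamma$ fixed. This changes $\mathrm{VE}$.
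- If $A\in D_Y$, do the same at level $k=1$ in all arms. This changes $\mathrm{VE}$ unless the risk ratio at that level equals $1-\mathrm{VE}$.
- If $U\in D_Y$, multiply $1-\beta$ by $1+s$ and divide $\rho$ by $1+s$ in stratum $\mathbf 1$, keeping $\gamma+\rho$ fixed. If $S\in D_Y$, do this for all infected participants. Either change alters $\mathrm{VE}$ unless $\mathrm{VE}=0$.

Since $N_a\ge2$, the exceptions are null sets. ∎

### D.2 Proof of Theorem 2.4(b) when one of conditions 2–4 fails

Let $v$ be the stratum infected in arm $j$ only. Define $\phi^s$ by
$$
\theta^s_{r\mathbf 1}=(1+s)\theta_{r\mathbf 1},\quad \theta^s_{rv}=\theta_{rv}-s\theta_{r\mathbf 1},\quad a^s_{\mathbf 1k}=\frac{a_{\mathbf 1k}+sa_{vk}}{1+s},\quad b^s_{i\mathbf 1k}=\frac{b_{i\mathbf 1k}+sb_{ivk}}{1+s}, \tag{10}
$$
leaving the other coordinates unchanged. For interior $\phi$ and small $s$, this lies in $\Phi$, and
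$$
\mathrm{VE}(\phi^s)=\mathrm{VE}(\phi)-s\,\frac{\sum_kb_{jvk}}{\sum_kb_{l\mathbf 1k}}. \tag{11}
$$

With the original error rates, the quantities $\theta a$, $\theta b_i$ and $G_i$ are unchanged in every cell, and so is $F_j$. For $i\ne j$, the quantity $F_i$ increases by
$$
\delta_{rk}=(\sigma-\tau)\,s\,\theta_{r\mathbf 1}a_{vk}.
$$
By (2), it suffices to cancel this excess, without changing any $G_i$, by an $O(s)$ change in the test rates. Below, $L^0_i$, $L^1_i$ and $W$ are defined as in (5) and (9), with $\phi^s$ in place of $\phi'$.

Every pair $(D_{\rm sn},D_{\rm sp})$ that violates one of conditions 2–4 contains one of nine pairs. For five of them the correction is explicit. In the table, $i$ ranges over the arms other than $j$.

| $(D_{\rm sn},D_{\rm sp})$ | Rate to be lowered | Amount |
|---|---|---|
| $(\emptyset,ZRA)$ | false-positive rate in arm $i$, cell $(r,k)$ | $\delta_{rk}/L^0_i$ |
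| $(\emptyset,UR)$ | false-positive rate in stratum $v$, site $r$ | $(\sigma-\tau)s\theta_{r\mathbf 1}/\theta^s_{rv}$ |
| $(ZRAY,\emptyset)$ | sensitivity at $Y=0$ in arm $i$, cell $(r,k)$ | $\delta_{rk}/L^1_i$ |
| $(ZUAY,\emptyset)$ | sensitivity at $Y=0$ in arm $i$, stratum $\mathbf 1$, level $k$ | $(\sigma-\tau)sa_{vk}/(a_{\mathbf 1k}-b_{i\mathbf 1k}+sa_{vk})$ |
| $(URAY,\emptyset)$ | sensitivity at $Y=0$ in cell $(r,k)$, for the stratum $w$ infected in arm $i$ only | $\delta_{rk}/\{\theta_{rw}(a_{wk}-b_{iwk})\}$ |

In each row, the amount times the probability of the affected group in arm $i$ and cell $(r,k)$ equals $\delta_{rk}$. The affected group has $Y=0$, and arm $j$ is unaffected.

For the other four pairs, the rates we change can be chosen separately in each cell, and the correction solves a square linear system. Its determinant at $s=0$ is a polynomial in $\phi$. We show that this polynomial is not identically zero, even on the face
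$$
\Phi_0=\{\phi\in\Phi: b_{i\mathbf 1k}=0\text{ for all }i,k\}.
$$
The system is then solvable, with an $O(s)$ solution, for almost every $\phi$ and all small $s$. Note that when sensitivity does not depend on $Y$, the sensitivity of stratum $u$ enters $(F_i,G_i)$ with coefficient $u_i\theta_u(a_u,b_{iu})$.

- **$(ZURA,\emptyset)$.** In arm $i$, use the sensitivities of stratum $\mathbf 1$ and of the stratum $w$ infected in arm $i$ only. On $\Phi_0$ the determinant is $\theta_{\mathbf 1}\theta_wa_{\mathbf 1}b_{iw}$.
- **$(URA,\emptyset)$ with $m\ge3$.** Use the $2m$ distinct strata whose sets of infected arms are $\{i\}$ and $\{i,i+1\}$, with indices modulo $m$. Evaluate at a point with positive $\theta$ and $a$, where the strata $\{i\}$ have zero risk and $\{i,i+1\}$ has positive risk in arm $i$ only. The first $m$ columns span the $F$ coordinates, and the column of $\{i,i+1\}$ adds the coordinate $G_i$. So the determinant is nonzero there.
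- **$(RAY,RA)$ with $m=2$.** Use the false-positive rate and the sensitivity at $Y=0$. Neither affects $G$. Their determinant for $(F_1,F_2)$ is $L^0_1L^1_2-L^0_2L^1_1$, which depends nontrivially on $b_{1,10}$.
- **$(URA,RA)$ with $m=2$.** Use the three sensitivities and the false-positive rate. Up to positive column factors, the matrix is $W$ with the column $(L^0_1,0,L^0_2,0)^\top$ appended. On $\Phi_0$ its determinant is $\pm\, a_{11}b_{1,10}b_{2,01}(\theta_{10}a_{10}-\theta_{01}a_{01})$.

For small $s$, the corrected sensitivities and specificities stay in $(1/2,1)$. By (11), efficacy is not identified. ∎

### D.3 Proof of Theorem 2.4(c)

Choose $\phi^*$ in the relative interior of $\Phi_0$ at which the determinants needed in Section D.2 are nonzero in every cell. The corrections are continuous in $(\phi,s)$ near $(\phi^*,0)$, and they vanish at $s=0$. Hence there are a neighborhood $\mathcal O$ of $\phi^*$ in $\Phi$ and a number $s_0\in(0,1)$ such that, for $\phi\in\mathcal O$ and $|s|<s_0$:

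- the corrected rates are admissible and within $\varepsilon$ of the true ones;
- $\phi^s$ satisfies every constraint defining $\Phi$, except possibly $b^s_{j\mathbf 1k}\ge0$.

Modify $\phi^*$ by setting $b_{i\mathbf 1k}=\eta\,b_{jvk}$ for all $i$ and $k$. Take $\eta>0$ so small that the new point is interior to $\Phi$, lies in $\mathcal O$, and satisfies $\eta\max_{t\in J}|t|<s_0$.

At this point, (11) reads $\mathrm{VE}(\phi^s)=-s/\eta$. A value $t\in J$ is attained at $s=-\eta t$, where
$$
|s|<s_0\qquad\text{and}\qquad(1+s)\,b^s_{j\mathbf 1k}=\eta(1-t)\,b_{jvk}>0.
$$
The solution $s$ of $\mathrm{VE}(\phi^s)=t$ is continuous in $(\phi,t)$. Since $J$ is compact, both strict inequalities persist for all $t\in J$ on a neighborhood of the new point. ∎

**Remark D.1.** Let $D_{\rm sn}=UAY$, with constant true rates in $(1/2,1)$ and interior $\phi$. Apply (10) with $(v,\mathbf 0)$ in place of $(\mathbf 1,v)$. The attack rate changes in arm $j$ only, so efficacy against infection changes. The only change in (2) comes from an excess $(\sigma-\tau)s\theta_{rv}a_{\mathbf 0k}$ in $F_j$. It is cancelled by lowering the sensitivity at $Y=0$, in stratum $v$ and level $k$, by
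$$
\frac{(\sigma-\tau)sa_{\mathbf 0k}}{a_{vk}-b_{jvk}+sa_{\mathbf 0k}}.
$$
Thus efficacy against infection is unidentified, including at parameters where Theorem 2.4(a) identifies every post-infection efficacy.
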